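# Global smooth representation of a semialgebraic parametric convex set with application to optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a closed convex set, for instance the solution set of a system of linear inequalities, depend semialgebraically on a parameter in an open subset of $\mathbb R^n$, and let $m$ be finite. Suppose that it has a $C^m$ selection near each parameter. We show that it then has a global semialgebraic $C^m$ selection, that such selections are dense among all $C^m$ selections, and that one semialgebraic $C^m$ map with a finite dimensional control realizes the $m$-jets of all of them. No derivative is lost, and no constraint qualification or restriction on the dimensions is needed. The results hold in every polynomially bounded o-minimal structure. They are applied to the solutions and multipliers of parametric linear and convex problems.

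## 1. Introduction

Consider a polyhedron
$$M(x)=\{\xi\in\mathbb R^d: A(x)\xi\le b(x)\}$$
whose entries depend on a parameter $x$ in an open set $\Omega\subseteq\mathbb R^n$. A *selection* of $M$ is a map $F$ with $F(x)\in M(x)$ for all $x$. A *$C^m$ parametrization* is a family of $C^m$ selections $\Phi(\cdot,\lambda)$, indexed by an arbitrary nonempty control set $\Lambda$, such that $M(x)=\Phi(x,\Lambda)$ for all $x$.

Luc [12] asked when a set-valued map has a differentiable selection or parametrization. For polyhedra with $C^m$ entries he found, locally on a dense open set of parameters, finitely many generating points and directions of class $C^m$ (see also [13]). The exceptional set cannot be removed from this statement. For instance, the polygon
$$|\xi_1|\le1,\qquad -1\le\xi_2\le0,\qquad \xi_2\le x_1+x_2\xi_1$$
has the vertex $(-x_1/x_2,0)$ when $|x_1|<|x_2|$, so finitely many continuous functions cannot generate it near $x=0$.

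Criteria for the existence of global smooth selections were obtained by Fefferman, Israel and Luli [6] and by Jiang, Luli and O'Neill [10]. Their constructions use infinite partitions of unity or limits, and give no finite description of a selection. For semialgebraic data it is natural to ask for a semialgebraic selection of the same class. For $m=0$ a definable version of Michael's theorem is available [1]. For inequalities and $m\ge1$, the closest result we know is that of Jiang and Luli [9], who treat one parameter and Nash right-hand sides.

More is known when the values are affine subspaces. This case contains the question of Bierstone and Milman on semialgebraic $C^m$ extension. There are positive answers for $n\le2$ [7], on curves [2], with a loss of derivatives [3], for $C^1$ and $C^{1,\omega}$ extension [1], [17], and for Lipschitz selections [17]. Inequalities behave differently from equations, however: the differential criteria that describe the solvability of equations fail for them [8], [14].

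Our purpose is to settle the question for closed convex values, for all $n$, $d$ and finite $m$. Suppose that $M$ is semialgebraic and has a $C^m$ selection near every point. We construct a semialgebraic $C^m$ map $\Phi:\Omega\times\mathbb R^k\to\mathbb R^d$ such that every $\Phi(\cdot,u)$ is a selection, and every $m$-jet of a local $C^m$ selection is the jet of some $\Phi(\cdot,u)$. In particular, if $M$ has any $C^m$ parametrization, then
$$M(x)=\Phi(x,\mathbb R^k)\quad\text{for every }x\in\Omega .$$
We also show that every $C^m$ selection is a limit of semialgebraic ones.

The paper is organized in the following way. Section 2 glues a definable continuum of local selections by a finite formula. It rests on a generic smoothness property in the spirit of [12]. Section 3 produces local selections in Hölder classes. Its refinements, frames and induction are adapted from Fefferman [5] and from [6], but we give complete proofs, which are short over a non-archimedean field. Section 4 passes from $C^m$ to Hölder classes and contains the main results. Sections 5 and 6 deal with parametric linear and convex problems.

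## 2. Gluing a definable family of selections

Fix an o-minimal expansion of the real field; see [4] for cell decomposition, dimension and definable choice. "Definable" allows parameters, and may be read as "semialgebraic". Fix an integer $m\ge0$ and a rational $s\in(0,1]$, and put $\gamma=m+s$. Vectors carry the maximum norm, and $B(x,r)$ is the open cube of radius $r$. All polynomials have degree at most $m$, and $J_xF$ is the Taylor polynomial of $F$ at $x$.

For $t>0$, call $F$ *$t$-regular at $y$* if it is defined on $B(y,t)$ and some polynomial $P$ satisfies
$$|\partial^\alpha P(y)|\le 1/t\quad(|\alpha|\le m),\qquad |F(z)-P(z)|\le |z-y|^\gamma/t\quad(z\in B(y,t)).$$
This property persists when $t$ decreases. Over $\mathbb R$, a map is locally $C^{m,s}$ if and only if it is $t$-regular at every point with $t$ locally bounded below. If one $t$ serves on all of $\mathbb R^n$, the $C^{m,s}$ norm is bounded in terms of $t$. This is the converse of Taylor's theorem, obtained by comparing the polynomials at $y$ and $z$ on a cube of radius $|y-z|$.

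In this section and the next we work in an elementary extension $R$ of our structure which is saturated in a cardinal larger than the language [15]. We write $a\lesssim b$ if $a\le Nb$ for some $N\in\mathbb N$, and $a\asymp b$ if $a\lesssim b\lesssim a$. An element $a$ is *finite* if $|a|\lesssim1$, and *real* if $a\in\mathbb R$.

If a definable set is covered by definable sets indexed by formulas and integers, then finitely many of them cover it. The words "by saturation" refer to this fact and to three of its consequences.

- An estimate $\lesssim$ valid at each point of a definable set holds there with one constant.
- If for each point of a definable set some definable map satisfies such estimates, then these maps can be chosen in one definable family.
- A first-order property of all small real $t>0$ holds for some infinitesimal $t>0$.

Let $\mathcal T(y,r)$ be the set of definable maps $F$ such that $z\mapsto F(y+rz)$ is $c$-regular at $0$ for some real $c>0$. It depends on $r$ only up to $\asymp$. By Taylor's theorem it is stable under sums, products and composition with definable $C^{m+1}$ functions defined over $\mathbb R$. It is also stable under $F\mapsto1/F$ when $|F(y)|\asymp1$.

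The first lemma is a form of Gromov's lemma (compare [11]). Call a cube *large* if its radius is $\asymp1$.

**Lemma 2.1.** *Let $Q\subseteq R^k$ be a large cube.*

(a) *A definable set with empty interior misses some large subcube of $Q$.*

(b) *If $g$ is definable and $|g|\lesssim1$ on $Q$, then on some large subcube $g$ is $C^{m+1}$ with finite derivatives up to order $m+1$.*

*Proof.* We first derive (b) from (a). By iteration it suffices to bound one derivative $\partial_ig$ of a scalar function. For $t>0$, let $Z_t$ consist of the points near which $g$ is not $C^1$, together with the boundary of $\{|\partial_ig|>t\}$. By (a) and saturation, there is a real $c>0$ such that every $Z_t$ misses a subcube of radius $c$. On that subcube, either $|\partial_ig|\le t$ throughout or $|\partial_ig|>t$ throughout. For a large integer $t$, the mean value theorem excludes the second case.

Assertion (a) is clear for $k=1$. Suppose that both assertions hold in dimension $k-1$. By cell decomposition, the part of the given set in $Q$ is, over some large subcube of the base, a finite union of graphs. By (b) we can shrink this subcube so that each graph oscillates by less than any prescribed positive real number. Some slab of real thickness then meets none of them. $\square$

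The next lemma says that smoothness in some of the variables generically implies smoothness in all of them, at every point of a slice.

**Lemma 2.2.** *Let $Q\subseteq R^k$ be a large cube and $N\in\mathbb N$. Let $h(u,v)$ be definable on $Q\times R^p$ and vanish for $|v|\ge N$. Assume that $h(u,\cdot)\in\mathcal T(v,1)$ for all $(u,v)$. Then there is $u\in Q$ such that $h\in\mathcal T((u,v),1)$ for all $v$.*

*Proof.* By saturation, all $h(u,\cdot)$ are $c$-regular everywhere for one real $c>0$. Suppose that the conclusion fails. Then, for some infinitesimal $t>0$, each $u$ has a point $v(u)$ such that $h$ is not $t$-regular at $(u,v(u))$. Choose $v(u)$ definably, and let $P_u$ be the polynomial of $h(u,\cdot)$ at $v(u)$.

On the concentric half of $Q$ we have $|v(u)|\le N+1$, so the coefficients of $P_u$ are finite. By Lemma 2.1, $v(u)$ and these coefficients have finite derivatives up to order $m+1$ on a large subcube, with centre $u_0$ say. Put $y_0=(u_0,v(u_0))$. The map $(u,v)\mapsto P_u(v)$ belongs to $\mathcal T(y_0,1)$. Moreover, within a small real distance of $y_0$,
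$$|h(u,v)-P_u(v)|\lesssim|v-v(u)|^\gamma\lesssim|(u,v)-y_0|^\gamma .$$
Hence $h\in\mathcal T(y_0,1)$, which contradicts the choice of $v(u_0)$. $\square$

**Proposition 2.1.** *Let $M$ be a definable map with convex values in $R^d$. Let $\delta:R^n\to[0,\infty)$ be definable and 1-Lipschitz, and let $Z$ be a definable, relatively closed subset of $\{\delta>0\}$. Suppose given, definably in $z\in Z$, a number $\mu(z)>0$, a polynomial $P_z$, and a selection $F_z$ of $M$ on $B(z,\delta(z))$. Assume that, whenever $z,z'\in Z$ and $|z-z'|\le\delta(z)/2$,*
$$\mu(z')\asymp\mu(z),\qquad F_{z'}-P_z\in\mu(z)\,\mathcal T(y,\delta(z))\quad\text{for all }y\in B(z',\delta(z')/2).\tag{1}$$
*Then $M$ has a definable selection $F$ on a neighborhood of $Z$ such that $F-P_z\in\mu(z)\mathcal T(z,\delta(z))$ for all $z\in Z$.*

*Proof.* We consider pairs $(\theta,G)$ of definable maps on $R^n$ such that $\theta\ge0$, $G=0$ where $\theta=0$, and $G(y)\in\theta(y)M(y)$ where $\theta(y)>0$. By convexity such pairs can be added. They can also be multiplied by nonnegative definable functions. Say that a pair is *controlled at $y$ by $z\in Z$* if
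$$\theta\in\mathcal T(y,\delta(z)),\qquad G-\theta P_z\in\mu(z)\mathcal T(y,\delta(z)).$$
If $|z-z'|\le\delta(z)/2$, then (1) gives $|P_z-P_{z'}|\lesssim\mu(z)$ on $B(z',\delta(z')/2)$. Norms on polynomials are equivalent, so for $|y-z|\lesssim\delta(z)$ control by $z$ is then equivalent to control by $z'$. Call a pair *admissible* if it is controlled at each $z\in Z$ by $z$ itself.

We prove the following by induction on $k=-1,0,\dots,n$. There is a real $\varepsilon_k>0$ such that every definable $Y\subseteq Z$ with $\dim Y\le k$ has an admissible pair with $\theta\ge1$ on
$$Y[\varepsilon_k]:=\{z\in Z:\operatorname{dist}(z,Y)<\varepsilon_k\delta(z)\}.$$
For $Y=Z$, the map $F=G/\theta$ then proves the proposition.

For $k=-1$ the set $Y$ is empty, and we take the zero pair and $\varepsilon_{-1}=1/2$. For $k\ge0$ put $\eta=\varepsilon_{k-1}/(10n)$ and $\varepsilon_k=\eta/(4n)$.

Partition $Y$ according to the largest coordinate minor of its tangent space, and apply cell decomposition. Up to a set of smaller dimension, $Y$ becomes a finite union of graphs with bounded slope. Since pairs can be added, we may assume, after permuting coordinates, that
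$$Y=\{\zeta(u)=(u,\phi(u)):u\in U\},$$
where $U\subseteq R^k$ is open and $\phi$ is $C^1$ with partial derivatives bounded by $1$. Thus $\zeta$ is $n$-Lipschitz on every segment in $U$. Put $\rho(u)=\delta(\zeta(u))$.

Let $\chi$ be a semialgebraic $C^{m+1}$ function, defined over $\mathbb R$ and with values in $[0,1]$, which equals $1$ for $|v|\le1$ and $0$ for $|v|\ge2$. For $y=(u,v)$ with $u\in U$, set
$$\vartheta(y)=\chi\Big(\frac{v-\phi(u)}{\eta\rho(u)}\Big),\qquad H(y)=\vartheta(y)F_{\zeta(u)}(y).$$
Extend both maps by zero. Note that each slice $u=\text{const}$ uses its own local selection.

Suppose that the cube $B(u_0,\eta\rho(u_0))$ lies in $U$. Rescale by $\rho(u_0)$ about $\zeta(u_0)$. By (1), Lemma 2.2 applies over this cube to
$$\big(\vartheta,\ (H-\vartheta P_{\zeta(u_0)})/\mu(\zeta(u_0))\big).$$
So the cube contains a point $u$ such that $(\vartheta,H)$ is controlled by $\zeta(u)$ at every $(u,v)$ with $|v-\phi(u)|\le\rho(u)$. By saturation, one real regularity constant works for all $u_0$. Let $W\subseteq U$ be the definable set of all $u$ having this property with this constant, and let
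$$Y'=\zeta(U\cap\partial W)\cup\{y\in\overline Y\setminus Y:\delta(y)>0\}.$$
Then $Y'\subseteq Z$ and $\dim Y'<k$. If $u\in U\setminus W$, some segment from $u$ of length less than $\eta\rho(u)$ either leaves $U$ or meets $\partial W$. Therefore
$$\operatorname{dist}(\zeta(u),Y')\le n\eta\rho(u)\qquad(u\in U\setminus W).\tag{2}$$

Let $z=(u,v)\in Z\setminus Y'[\varepsilon_{k-1}]$. We claim that $(\vartheta,H)$ is controlled at $z$ by $z$. This is clear if $\vartheta$ vanishes on $B(z,\eta\delta(z))$. Otherwise some $u_1\in U$ satisfies $|u-u_1|<\eta\delta(z)$ and $|z-\zeta(u_1)|\le4\eta\delta(z)$. The segment $[u_1,u]$ stays in $U$, for otherwise $\operatorname{dist}(z,Y')\le5n\eta\delta(z)$. Hence
$$|z-\zeta(u)|\le5n\eta\delta(z)\le\delta(z)/4 .$$
If $u\notin W$, then (2) gives $\operatorname{dist}(z,Y')\le7n\eta\delta(z)$, which is excluded. So $u\in W$, and the claim follows.

If in addition $z\in Y[\varepsilon_k]$, the same segment argument gives $u\in U$ and $|z-\zeta(u)|\le(n+1)\varepsilon_k\delta(z)\le\eta\rho(u)$. Thus $\vartheta(z)=1$.

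Let $(\theta',G')$ be the admissible pair for $Y'$ given by induction. Take a semialgebraic $C^{m+1}$ function $\beta\ge0$, defined over $\mathbb R$, equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. Put
$$(\theta,G)=4(\theta',G')+4\beta(\theta')\,(\vartheta,H).$$
If $z\in Y'[\varepsilon_{k-1}]$, then $\theta'(z)\ge1$, so $\beta(\theta')$ vanishes on a cube about $z$ of radius $\asymp\delta(z)$. At the other points of $Z$ the claim applies. Hence $(\theta,G)$ is admissible, and $\theta\ge1$ on $Y[\varepsilon_k]$. $\square$

## 3. Local selections of Hölder class

Let $M$ be a definable map with convex values on a definable set $E\subseteq R^n$, and let $\mathcal P$ be the space of $R^d$-valued polynomials. Put $I=\{(\alpha,j):|\alpha|\le m,\ 1\le j\le d\}$. For $a=(\alpha,j)$ write $|a|=|\alpha|$. The *coordinates of $P$ at $(x,r)$* and the associated norm are
$$P^a(x,r)=r^{|a|-\gamma}\,\partial^\alpha P_j(x)/\alpha!,\qquad |P|_{x,r}=\max_{a\in I}|P^a(x,r)| .$$
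For $r\le r'$ and $|x-y|\le r$ one has
$$|P|_{x,r'}\le(r/r')^s|P|_{x,r},\qquad |P^a(y,r)-P^a(x,r)|\le C(m,n)\frac{|x-y|}{r}\,|P|_{x,r}.\tag{3}$$
Also $|P|_{x,r}\asymp|P|_{y,r'}$ whenever $r\asymp r'$ and $|x-y|\lesssim r$.

Following [6], let $\Gamma_0(x,N)=\{P\in\mathcal P:P(x)\in M(x)\}$. Let $\Gamma_{l+1}(x,N)$ consist of those $P\in\Gamma_l(x,N)$ such that, for every $y\in E\setminus\{x\}$, some $P'\in\Gamma_l(y,N)$ satisfies $|P-P'|_{x,|x-y|}\le N$. We call $P'$ a *transport* of $P$ to $y$. These sets are definable and convex, increase with $N$, and decrease with $l$. Put $\Gamma_l(x)=\bigcup_{N\in\mathbb N}\Gamma_l(x,N)$.

**Lemma 3.1.** *Let $P,P'\in\Gamma_l(x)$ with $|P-P'|_{x,r}\lesssim1$. Let $\theta:R^n\to[0,1]$ be definable and $C^{m+1}$, with $|\partial^\alpha\theta|\lesssim r^{-|\alpha|}$ for $|\alpha|\le m+1$. Then $\tilde P=P+J_x(\theta(P'-P))$ belongs to $\Gamma_l(x)$.*

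*Proof.* For $l=0$ this is the convexity of $M(x)$. Let $l\ge1$, $y\in E\setminus\{x\}$ and $t=|x-y|$. By induction and saturation, it suffices to find $\tilde P_y\in\Gamma_{l-1}(y)$ with $|\tilde P-\tilde P_y|_{x,t}\lesssim1$. Let $P_y,P'_y$ be transports of $P,P'$.

If $t\ge r$, take $\tilde P_y=P_y$, since $|\tilde P-P|_{x,t}\lesssim1$.

If $t<r$, put $D=P'-P$ and $D_y=P_y'-P_y$. Then $|D_y|_{y,r}\lesssim1$, so $\tilde P_y=P_y+J_y(\theta D_y)$ lies in $\Gamma_{l-1}(y)$ by induction. Moreover
$$\tilde P-\tilde P_y=(P-P_y)+J_y(\theta(D-D_y))+\big(J_x(\theta D)-J_y(\theta D)\big).$$
The first two terms have finite norm at $(x,t)$. The derivatives of $\theta D$ of order $m+1$ are $\lesssim r^{s-1}$ on $B(x,r)$, so the last term has norm $\lesssim(t/r)^{1-s}\le1$. $\square$

For $P\in\Gamma_l(x)$, let $\sigma_l(x,P)$ be the set of $Q\in\mathcal P$ such that $P\pm cQ\in\Gamma_l(x)$ for some real $c>0$. It is stable under linear combinations with finite coefficients.

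For $A\subseteq I$, an *$A$-frame of level $l$ at $(x,P,r)$* is a family $(Q_a)_{a\in A}$ in $\sigma_l(x,P)$ such that
$$|Q_a|_{x,r}\lesssim1,\qquad \big|\det(Q_a^b(x,r))_{a,b\in A}\big|\asymp1 .$$
By Cramer's rule we may normalize a frame so that this matrix is the identity, and we always do so. Put $w(A)=\sum_{a\in A}(\gamma-|a|)$. The *rank* of $(x,P,r)$ at level $l$ is the largest $w(A)$ for which an $A$-frame exists. The empty frame always exists, so the rank is at least $0$.

Call $A$ *monotone* if $(\alpha,j)\in A$ and $|\alpha+\beta|\le m$ imply $(\alpha+\beta,j)\in A$. For monotone $A$, a polynomial whose $A$-coordinates vanish at one pair $(x,r)$ has vanishing $A$-coordinates at every pair.

Given an $A$-frame at $(x,P,r)$ and $0<\lambda\le1$, the polynomials $\lambda^{\gamma-|a|}Q_a$ lie in $\sigma_l(x,P)$. Their coordinates at $(x,\lambda r)$ are
$$\lambda^{|b|-|a|}\,Q_a^b(x,r),\qquad a\in A,\ b\in I.\tag{4}$$
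If these numbers are all finite, we obtain an $A$-frame at $(x,P,\lambda r)$, and we say that the frame *survives* at scale $\lambda r$. It then survives at every scale between $\lambda r$ and $r$.

**Lemma 3.2.** (a) *The rank is attained by a monotone set.*

(b) *If an $A$-frame at $(x,P,r)$ does not survive at a scale $r'<r$, then the rank of $(x,P,r')$ exceeds $w(A)$.*

*Proof.* (a) Let $\mathbb k$ be the field of finite elements modulo infinitesimals. The coordinates of those $Q\in\sigma_l(x,P)$ with $|Q|_{x,r}\lesssim1$ reduce to a subspace $V\subseteq\mathbb k^I$. An $A$-frame exists exactly when $V$ projects onto $\mathbb k^A$.

Order $I$ by $|\alpha|$, then by $j$, then lexicographically. Let $A$ be the set of first nonzero positions of the nonzero vectors of $V$. This is the greedy basis among the coordinate functionals on $V$. The weights $\gamma-|a|$ are positive and nonincreasing along the order, so $A$ attains the rank.

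Apply Lemma 3.1 to $P-cQ$ and $P+cQ$, with $\theta(y)=\frac12\pm(y_i-x_i)/r$ near $x$. It shows that $V$ is stable under multiplication by $(y_i-x_i)/r$ followed by truncation to degree $m$. This operation sends a first position $(\alpha,j)$ with $|\alpha|<m$ to $(\alpha+e_i,j)$. So $A$ is monotone.

(b) We use descending induction on $w(A)$. At $\lambda=r'/r$ one of the numbers (4) is infinite, and it necessarily has $|b|<|a|$. Take the largest $\lambda\le1$ for which some number (4) with $|b|<|a|$ has modulus at least $1$. Then $\lambda r>r'$, all the numbers (4) are finite at this $\lambda$, and $b\notin A$.

The rescaled polynomials therefore form a frame at $(x,P,\lambda r)$ for $A'=(A\setminus\{a\})\cup\{b\}$, and $w(A')>w(A)$. Either this frame survives at scale $r'$, or the induction hypothesis applies to it. In both cases the rank at scale $r'$ is at least $w(A')$. $\square$

**Lemma 3.3.** *Let $(x_0,P_0,r_0)$ have an $A$-frame of level $l\ge1$. There is a real $c\in(0,1/2]$ with the following property. For each $x\in E$ with $|x-x_0|\le cr_0$ there is $P_x\in\Gamma_{l-1}(x)$ such that $|P_x-P_0|_{x,r_0}\lesssim1$, the $A$-coordinates of $P_x-P_0$ at $(x,r_0)$ vanish, and $(x,P_x,r_0)$ has an $A$-frame of level $l-1$.*

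*Proof.* We may assume $x\ne x_0$. If $A=\emptyset$, transport $P_0$ to $x$. Otherwise, all $P_0\pm c_0Q_a$ lie in one set $\Gamma_l(x_0,N)$, with $c_0>0$ real and $N\in\mathbb N$. Transport them to polynomials $P_a^\pm\in\Gamma_{l-1}(x,N)$.

By (3), the $A$-coordinates of $P_a^\pm-P_0$ at $(x,r_0)$ equal $\pm c_0e_a+O(c^s)$, with a real constant independent of $c$ and $x$. For small $c$, their convex hull therefore contains the points $\pm c_1e_a$, where $c_1=c_0/(2|A|)$.

Let $S_a^\pm$ be corresponding convex combinations of the transported polynomials, and let $P_x$ be the average of all $S_a^\pm$. Then $P_x\pm(S_a^+-S_a^-)/(2|A|)\in\Gamma_{l-1}(x)$. Hence the polynomials $(S_a^+-S_a^-)/(2c_1)$ form the required frame. $\square$

**Lemma 3.4.** *In Lemma 3.3, let $A$ be monotone and $l\ge2$. Let $x,y$ be two of the points considered there, with $|x-y|\le r\le r_0$, and let $0<r'\le r$. If $|P_x-P_y|_{x,r}$ is infinite, then there is $\hat P\in\Gamma_{l-2}(x)$ such that $|\hat P-P_x|_{x,r'}\le1$ and $(x,\hat P,r')$ has rank greater than $w(A)$ at level $l-2$.*

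*Proof.* If the frame at $(x,P_x,r_0)$ does not survive at scale $r'$, take $\hat P=P_x$ and use Lemma 3.2(b). Assume that it survives at scale $r'$, and hence at scale $r$.

Transport $P_y$ to $P'\in\Gamma_{l-2}(x)$, and put $D=P'-P_x$. Then $|D|_{x,r}$ is infinite. Since $A$ is monotone, the $A$-coordinates of $P_y-P_x$ vanish. So the $A$-coordinates of $D$ at $(x,r)$ are finite. The frame at scale $r$ provides $Q\in\sigma_{l-2}(x,P_x)$ with the same $A$-coordinates and with $|Q|_{x,r}\lesssim1$.

For some real $c'>0$, both $P_x+D$ and $P_x-c'Q$ lie in $\Gamma_{l-2}(x)$. So does their convex combination $P_x+\frac{c'}{1+c'}(D-Q)$. The norm $|D-Q|_{x,r'}\ge|D-Q|_{x,r}$ is infinite. Consequently $D'=(D-Q)/|D-Q|_{x,r'}$ satisfies $P_x+2D'\in\Gamma_{l-2}(x)$.

Let $\hat P=P_x+D'$ be the midpoint of $P_x$ and $P_x+2D'$. By convexity, $\sigma_{l-2}(x,\hat P)$ contains both $D'$ and $\sigma_{l-2}(x,P_x)$. At $(x,r')$, the $A$-coordinates of $D'$ vanish and some other coordinate $b$ has modulus $1$. Adjoining $D'$ to the surviving frame gives an $(A\cup\{b\})$-frame. $\square$

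Put $l_*=2^{|I|+1}$. This number does not depend on $s$.

**Proposition 3.1.** *Let $B(x_0,r_0)\subseteq E$ and $P_0\in\Gamma_{l_*}(x_0)$. Then, for some real $c>0$, $M$ has a definable selection $F$ on $B(x_0,cr_0)$ such that*
$$F-P_0\in r_0^\gamma\,\mathcal T(y,r_0)\quad\text{for all }y\in B(x_0,cr_0/2).$$

*Proof.* Let $w_1>\dots>w_J=0$ be the values of $w$, so that $2J\le l_*$. We prove by induction on $j$ that the conclusion holds whenever $P_0\in\Gamma_{2j}(x_0)$ and $(x_0,P_0,r_0)$ has rank at least $w_j$ at level $2j$. The case $j=J$ gives the proposition.

Choose a monotone $A$ attaining the rank. Lemma 3.3 gives polynomials $P_x$ on a closed cube $K=\{|x-x_0|\le cr_0\}$. By saturation they can be chosen definably. Again by saturation, there is $N\in\mathbb N$ such that the conclusion of Lemma 3.4 holds as soon as $|P_x-P_y|_{x,r}>N$. For $x\in K$ define
$$\delta_0(x)=\sup\{r\in(0,r_0]:\ |P_x-P_y|_{x,r}>N\text{ for some }y\in K\text{ with }|x-y|\le r\},$$
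with $\sup\emptyset=0$. For $x\in R^n$ put
$$\delta(x)=\tfrac12\inf_{z\in K}\big(\delta_0(z)+|x-z|\big).$$
We claim that
$$|P_x-P_y|_{x,t}\lesssim1\qquad\text{if }x,y\in K,\ \ t>0,\ \ t\ge\delta(x)+|x-y|.\tag{5}$$
If $4t>r_0$, this follows by comparing both polynomials with $P_0$. Otherwise choose $z\in K$ with $\delta_0(z)+|x-z|<3t$. By the definition of $\delta_0(z)$, both $|P_z-P_x|_{z,4t}$ and $|P_z-P_y|_{z,4t}$ are at most $N$. This proves (5).

Let $Z=\{z\in K:\delta(z)>0\}$. For $z\in Z$ we have $\delta(z)<\delta_0(z)$ and $B(z,\delta(z))\subseteq E$. By the choice of $N$, there is $\hat P$ with $|\hat P-P_z|_{z,\delta(z)}\le1$ such that $(z,\hat P,\delta(z))$ has rank greater than $w_j$ at level $2j-2$.

For $j=1$ this is impossible, so $Z=\emptyset$. For $j>1$, the induction hypothesis and saturation give a real $c'\in(0,1]$ and a definable family of selections $F_z$ on $B(z,c'\delta(z))$ with
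$$F_z-P_z\in\delta(z)^\gamma\,\mathcal T(y,\delta(z))\qquad\text{for }y\in B(z,c'\delta(z)/2).$$
In view of (5), Proposition 2.1 applies with $c'\delta$ in place of $\delta$ and with $\mu=\delta^\gamma$. Define $F$ on $Z$ to be the resulting selection, and put $F(x)=P_x(x)$ on $K\setminus Z$.

Then $F$ is a definable selection on $K$, and $|F(x)-P_x(x)|\lesssim\delta(x)^\gamma$. By (5),
$$|F(x)-P_y(x)|\lesssim(\delta(y)+|x-y|)^\gamma\qquad(x,y\in K).\tag{6}$$

Fix $y\in B(x_0,cr_0/2)$. If $\delta(y)=0$, put $S=0$. Otherwise Proposition 2.1 gives a polynomial $S$ with $|S|_{y,\delta(y)}\lesssim1$ such that
$$|F(x)-P_y(x)-S(x)|\lesssim|x-y|^\gamma\tag{7}$$
for $x\in K$ within a small real multiple of $\delta(y)$ from $y$. For the remaining $x\in K$, estimate (7) follows from (6) and the bound on $S$. So (7) holds on all of $K$ in both cases. Since $|P_y+S-P_0|_{y,r_0}\lesssim1$, the proof is complete. $\square$

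## 4. A global representation result

We return to the real field. From now on the structure is assumed to be *polynomially bounded*, except in Theorem 4.3. The semialgebraic sets and the globally subanalytic sets are examples. We use this assumption only through the following consequence of [16, Proposition 5.2]. For any definable family of functions, there is an integer $q$ such that every member $\tau$ which is positive and nondecreasing on $(0,1]$ satisfies $\tau(\varepsilon)>c\varepsilon^q$ there, for some $c>0$ depending on $\tau$.

Let $\Omega\subseteq\mathbb R^n$ be nonempty, open and definable, and let $M$ be a definable map on $\Omega$ with closed convex values in $\mathbb R^d$. A $C^m$ selection may have an arbitrarily bad modulus of continuity. We first replace this modulus by a power on finite sets of bounded size.

Put $k_0=0$, $k_{l+1}=(|I|+1)k_l+1$, and $L=(k_{l_*}+1)^2$. The quantity $\|P\|_{y,t}=t^s|P|_{y,t}$ does not depend on $s$. Fix $x_0$, $P_0\in\mathcal P$ and $r_0>0$ with $B(x_0,r_0)\subseteq\Omega$. A *test set* is a subset $S$ of this cube which contains $x_0$ and has at most $k_{l_*}+1$ points. A *field* on $S$ is a family of polynomials $(P_y)_{y\in S}$ with $P_{x_0}=P_0$ and $P_y(y)\in M(y)$.

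Call a list $(\varepsilon_1,t_1,\dots,\varepsilon_L,t_L)$ of positive numbers *feasible* if every test set carries a field such that, for all $i$,
$$\|P_y-P_z\|_{y,|y-z|}\le\varepsilon_i\quad\text{whenever }0<|y-z|\le t_i .$$
Call a shorter list feasible if for each $\varepsilon>0$ there is $t>0$ such that appending $(\varepsilon,t)$ gives a feasible list. Feasibility is preserved when the $\varepsilon_i$ increase or the $t_i$ decrease.

Let $\mathcal J$ be the set of pairs $(x_0,P_0)$ for which the empty list is feasible for some $r_0$. It is defined by an explicit first-order formula. By Taylor's theorem, $\mathcal J$ contains $(x_0,J_{x_0}g)$ for every $C^m$ selection $g$ near $x_0$.

**Lemma 4.1.** *There is a rational $s\in(0,1]$, depending only on $M$ and $m$, with the following property. For each $(x_0,P_0)\in\mathcal J$ there are $r_0,N>0$ such that every test set in $B(x_0,r_0)$ carries a field with*
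$$|P_y-P_z|_{y,|y-z|}\le N\qquad(y\ne z).\tag{8}$$

*Proof.* Fix $r_0$ for which the empty list is feasible. We show by induction on $i\le L$ that there are $c>0$ and an integer $q\ge1$, with $q$ independent of $(x_0,P_0,r_0)$, such that
$$(\varepsilon_1,c\varepsilon_1^q,\dots,\varepsilon_i,c\varepsilon_i^q)\ \text{ is feasible whenever }1\ge\varepsilon_1\ge\dots\ge\varepsilon_i>0 .$$
For $i=0$ this is the hypothesis. Assume it for some $i<L$, and put $c'=2^{-q}c$. For $\varepsilon\in(0,1]$, let $\tau(\varepsilon)$ be the supremum of those $t\le1$ for which
$$(\varepsilon_1,c'\varepsilon_1^q,\dots,\varepsilon_i,c'\varepsilon_i^q,\varepsilon,t)$$
is feasible for all $1\ge\varepsilon_1\ge\dots\ge\varepsilon_i\ge\varepsilon$.

Round each $\varepsilon_j$ down to a power of two $\bar\varepsilon_j$. Then $c'\varepsilon_j^q\le c\bar\varepsilon_j^{\,q}$. For fixed $\varepsilon$ there are only finitely many rounded lists, and each of them can be extended. Hence $\tau(\varepsilon)>0$. The function $\tau$ is nondecreasing, and it belongs to a definable family with parameters $(x_0,P_0,r_0,c)$. So $\tau(\varepsilon)>c''\varepsilon^{q'}$, with $q'$ independent of these parameters. The constants $\min(c',c'')$ and $\max(q,q')$ complete the induction.

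Now take $i=L$ and shrink $r_0$ below $c/2$. Given a test set with at least two points, list its distances as $t_1\ge\dots\ge t_L$, with repetitions, and take $\varepsilon_j=(t_j/c)^{1/q}$. The resulting field satisfies (8) with $s=1/q$ and $N=c^{-s}$. $\square$

Fix this $s$. The next step is the usual application of Helly's theorem (compare [6]).

**Lemma 4.2.** *With $r_0,N$ as in Lemma 4.1, we have $P_0\in\Gamma_{l_*}(x_0,N)$, where the sets $\Gamma_l$ are formed on $E=B(x_0,r_0)$ from*
$$M'(y)=\{\xi\in M(y):|\xi-P_0(y)|\le N|y-x_0|^\gamma\}.$$

*Proof.* We consider only fields satisfying (8). They automatically satisfy $P_y(y)\in M'(y)$. Let $G_l(x)$ be the set of $P$ such that, for every $S\subseteq E$ with at most $k_l$ points, some field on $S\cup\{x,x_0\}$ has $P_x=P$. By Lemma 4.1, $P_0\in G_{l_*}(x_0)$. It suffices to show that $G_l(x)\subseteq\Gamma_l(x,N)$, which is clear for $l=0$.

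Let $P\in G_{l+1}(x)\subseteq G_l(x)$ and $y\in E\setminus\{x\}$. For $|S|\le k_l$, consider the values $P_y$ of the fields on $S\cup\{x,y,x_0\}$ with $P_x=P$. They form a convex set, which is compact because $M$ has closed values. By the choice of $k_{l+1}$, any $|I|+1$ of these sets intersect. By Helly's theorem all of them have a common point $P'$. Then $P'\in G_l(y)$ and $|P-P'|_{x,|x-y|}\le N$, and the inclusion follows by induction. $\square$

We can now prove the main result.

**Theorem 4.1.** *Let $M$ have closed convex values and be definable, on an open set $\Omega$, in a polynomially bounded o-minimal structure. Assume that $M$ has a $C^m$ selection near each point of $\Omega$. Then there are an integer $k$, a number $s>0$ and a definable map $\Phi:\Omega\times\mathbb R^k\to\mathbb R^d$, locally of class $C^{m,s}$ in all variables, such that:*

(i) *$\Phi(\cdot,u)$ is a selection of $M$ on $\Omega$ for every $u$;*

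(ii) *if $g$ is a $C^m$ selection near $x_0$, then $J_{x_0}g=J_{x_0}\Phi(\cdot,u)$ for some $u$.*

*Moreover, $\mathcal J$ is exactly the set of $m$-jets of local $C^m$ selections, whether or not such selections exist near every point.*

*Proof.* We first construct local selections. Lemma 4.2 is a first-order statement, so it holds for every $\lambda=(x_0,P_0)\in\mathcal J(R)$, with $N$ possibly infinite. Apply Proposition 3.1 to $M'/N$ and $P_0/N$, and multiply the result by $N$. For some $t>0$ we obtain a definable selection of $M$ on $B(x_0,2t)\subseteq\Omega$ which is $t$-regular at each point of $B(x_0,t)$. Its polynomial at $x_0$ is $P_0$, because it is a selection of $M'$.

By saturation, finitely many formulas define these selections. Transfer to $\mathbb R$ and definable choice give a definable family $(F_\lambda)_{\lambda\in\mathcal J}$ with the same properties, where $t=t(\lambda)$ is definable. This proves the last assertion.

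Next we construct one global selection. For $x\in\Omega$, let $\nu(x)$ be the supremum of those $t\le1$ for which some $F_\lambda$ is a selection on $B(x,2t)$ and is $t$-regular at each point of $B(x,t)$. By hypothesis, $\nu$ is locally bounded away from zero on $\Omega$. Put $\nu=0$ outside $\Omega$, and let
$$\delta(x)=\tfrac12\inf_y\big(\nu(y)+|x-y|\big).$$
Then $\{\delta>0\}=\Omega$, and $\delta<\nu$ there. For each $z\in\Omega$, choose definably a member of the family which has the above property with $t=\delta(z)$.

In $R$, these data satisfy (1) with $Z=\Omega$, $P_z=0$ and $\mu=1/\delta$. The conclusion of Proposition 2.1 holds with one real constant, so it transfers to $\mathbb R$. We obtain a definable selection $F$ on $\Omega$ which is locally $C^{m,s}$.

For $\lambda=(x_0,P_0)\in\mathcal J$, and with $\chi$ as in Section 2, put
$$h(\lambda,x)=\chi\big(4(x-x_0)/t(\lambda)\big)\,\big(F_\lambda(x)-F(x)\big),$$
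extended by zero to all $x\in\mathbb R^n$. Then $h(\lambda,\cdot)$ is $C^{m,s}$ with compact support. Moreover, $F+h(\lambda,\cdot)$ is a selection on $\Omega$ with jet $P_0$ at $x_0$.

It remains to obtain smoothness in the control. Identify a cell of $\mathcal J$ definably with $\mathbb R^p$. Off a set of smaller dimension, the regularity constant of $h(u,\cdot)$ and a bound for its support can be chosen continuously in $u$. Apply Lemma 2.2 on small cubes, and then saturation and transfer. For a dense set of $u\in\mathbb R^p$, we find $t>0$ such that $h$ is $t$-regular at $(u,x)$ for all $x$. Choose this $t$ definably in $u$. It is positive and continuous on a dense definable open set $U$, so $h$ is locally $C^{m,s}$ on $U\times\mathbb R^n$.

Decompose $U$ into $C^{m+1}$ cells. The open ones are definably $C^{m+1}$ diffeomorphic to $\mathbb R^p$, and the rest of $\mathbb R^p$ has smaller dimension. By induction on dimension, and after adding dummy variables, $\mathcal J$ is covered by the images of finitely many definable maps $\psi_i:\mathbb R^{k-1}\to\mathcal J$ for which $h(\psi_i(u),x)$ is locally $C^{m,s}$ in $(u,x)$.

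Take a semialgebraic $C^{m+1}$ partition of unity $(\theta_i)$ on $\mathbb R$ with $\theta_i(i)=1$. By convexity,
$$\Phi(x,u,\tau)=F(x)+\sum_i\theta_i(\tau)\,h(\psi_i(u),x)$$
satisfies (i), and it satisfies (ii) by construction. $\square$

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, if $M$ has a $C^m$ parametrization with any control set, then $M(x)=\Phi(x,\mathbb R^k)$ for every $x\in\Omega$.*

*Proof.* Every point of $M(x)$ is the value of a $C^m$ selection. Apply (i) and (ii). $\square$

The next result passes from jets to approximation, as Whitney's spectral theorem [18] does for ideals.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, every $C^m$ selection $g$ of $M$ on $\Omega$ is a limit of definable $C^m$ selections, with all derivatives of order at most $m$ converging uniformly on compact sets.*

*Proof.* Let $\mathcal S$ be the closure of the set of definable $C^m$ selections, and fix $g_0\in\mathcal S$. A finite smooth partition of unity can be approximated in $C^m$, on compact sets, by positive rational functions with sum $1$. Hence $\mathcal S$ is stable under finite convex combinations with smooth weights.

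Say that a map *belongs to $\mathcal S$ at $x$* if it agrees near $x$ with a member of $\mathcal S$. Suppose that $f$ belongs to $\mathcal S$ at every point of an open set $U$, and let $\psi\in C_c^\infty(U)$ take values in $[0,1]$. A partition of unity then gives
$$\psi f+(1-\psi)g_0\in\mathcal S.\tag{9}$$
So it suffices to show that the relatively closed set $Z$ of points at which $g$ does not belong to $\mathcal S$ is empty.

Suppose that $Z$ meets the interior of a closed cube $Q\subseteq\Omega$. For $x\in Z$, Theorem 4.1 gives a definable, locally $C^{m,s}$ selection $g_x$ with $J_xg_x=J_xg$. By Baire's theorem there are $N$ and an open cube $U$ meeting $Z$, with closure in the interior of $Q$, such that
$$Z_N=\{x\in Z\cap U:\|g_x\|_{C^{m,s}(Q)}\le N\}$$
is dense in $Z\cap U$.

Let $(\theta_i)$ be the standard smooth partition of unity of a grid of small mesh $r$. For each $i$ such that $\operatorname{supp}\theta_i$ meets $Z\cap U$, choose $x_i\in Z_N$ within distance $r$ of this support. Summing over these $i$, put
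$$f_r=g+\sum_i\theta_i\,(g_{x_i}-g).$$
On $\operatorname{supp}\theta_i$ we have $\partial^\alpha(g_{x_i}-g)=o(r^{m-|\alpha|})$, uniformly in $i$. Thus $f_r\to g$ in $C^m$ as $r\to0$.

Near a point of $Z\cap U$, the map $f_r$ is a convex combination of the $g_{x_i}$ alone. At a point of $U\setminus Z$, the map $g$ itself belongs to $\mathcal S$. So $f_r$ belongs to $\mathcal S$ at every point of $U$. By (9) and passage to the limit, $\psi g+(1-\psi)g_0\in\mathcal S$. Choosing $\psi=1$ near a point of $Z\cap U$ gives a contradiction. $\square$

In Hölder classes, neither polynomial boundedness nor closed values are needed, and the norm is controlled.

**Theorem 4.3.** *Let $(M_p)$ be a family of convex-valued maps on $\mathbb R^n$, definable in any o-minimal expansion of the real field, and let $s\in(0,1]$ be rational. There is a constant $C$, depending on the family, $m$ and $s$, with the following property. If $M_p$ has a selection of $C^{m,s}$ norm at most $1$, then it has a definable selection of $C^{m,s}$ norm at most $C$.*

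*Proof.* By Taylor's theorem, the jets of such a selection show that for each $x$ some $P\in\Gamma_{l_*}(x,N)$ has $|P|_{x,1}\le N$, where $N$ depends only on $m$ and $n$. This is a first-order condition on $p$. For any $p$ satisfying it in $R$, apply Proposition 3.1 with $r_0=1$ at every point. Then apply Proposition 2.1 with a real constant $\delta$, with $\mu=1$ and $P_z=0$. We obtain a definable selection which is $c$-regular everywhere, for some real $c>0$. By saturation, $c$ and the defining formula can be chosen independently of $p$. The assertion follows by transfer to $\mathbb R$. $\square$

We close this section by noting that $m$ must be finite. The system
$$0\le\xi\le1,\qquad x\xi\ge0,\qquad(1-x)(1-\xi)\ge0$$
forces $\xi=0$ for $x<0$ and $\xi=1$ for $x>1$. It has $C^\infty$ solutions. None of them is semialgebraic, because a semialgebraic $C^\infty$ function is analytic.

## 5. Parametric linear problem

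Consider the problem
$$\inf\ \langle c(x),\xi\rangle\quad\text{subject to}\quad A(x)\xi\le b(x),$$
where $A,b,c$ are definable on $\Omega$ in a polynomially bounded structure. The entries need not be continuous. Let $S(x)$ be the set of optimal solutions, and let
$$\widehat S(x)=\{u\ge0:\ uA(x)+c(x)=0,\ \ \langle u,b(x)\rangle+\langle c(x),\xi\rangle=0\text{ for some }\xi\in S(x)\}$$
be the set of Kuhn–Tucker multipliers.

**Proposition 5.1.** *If $S$ has a $C^m$ selection near each point of $\Omega$, then it has a definable $C^m$ selection on $\Omega$, and the definable selections are dense among all its $C^m$ selections. The same holds for $\widehat S$.*

*Proof.* Both maps are definable and have closed convex values. Apply Theorems 4.1 and 4.2. $\square$

The parametric Farkas theorem of [12] provides smooth multipliers on some open subset of the parameters. Here is a global counterpart.

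**Corollary 5.1.** *Let $a$ and $\beta$ be definable. Suppose that near each point of $\Omega$ there is a $C^m$ map $u$ with*
$$u(x)\ge0,\qquad u(x)A(x)=a(x),\qquad\langle u(x),b(x)\rangle\le\beta(x).$$
*Then one definable $C^m$ map satisfies these relations on all of $\Omega$.*

*Proof.* Apply Theorem 4.1 to the polyhedron defined by these relations. $\square$

**Proposition 5.2.** *Let $\Omega$ be open, let $M$ have closed convex values, and let both be given by semialgebraic formulas with rational coefficients. There is an algorithm which, given these formulas and $m$, decides whether $M$ has a $C^m$ selection and whether it has a $C^m$ parametrization. In the affirmative case it outputs a semialgebraic one.*

*Proof.* By Theorem 4.1, a selection exists exactly when $\mathcal J$ projects onto $\Omega$. A parametrization exists exactly when, in addition, every $\xi\in M(x)$ equals $P(x)$ for some $(x,P)\in\mathcal J$. Both conditions are explicit sentences in the theory of real closed fields, so they are decidable by Tarski's theorem.

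If a semialgebraic selection or parametrization exists, then by transfer one exists with real algebraic coefficients. Enumerate the candidate formulas, and test each by Tarski's theorem. $\square$

We claim no bound on the running time or on the degrees of the output.

## 6. Parametric convex problem

Let $M$ be as in Section 4. Let $f:\Omega\times\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be definable, and convex and lower semicontinuous in the second variable. This covers the polyhedral problems of [12], as well as convex quadratic and semidefinite programs with semialgebraic data. Let $S(x)$ be the set of minimizers of $f(x,\cdot)$ on $M(x)$.

**Proposition 6.1.** *Assume that $S$ has a $C^m$ selection near each point of $\Omega$. Then Theorems 4.1 and 4.2 hold for $S$. In particular, let $\Psi$ be any real functional on $C^m(\Omega,\mathbb R^d)$ which is continuous for $C^m$ convergence on compact sets. Its infimum over the $C^m$ selections of $S$ equals its infimum over the definable ones. The same is true for $M$.*

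*Proof.* The map $S$ is definable and has closed convex values, and its selections are selections of $M$. The statement about $\Psi$ follows from Theorem 4.2. $\square$

Thus, for semialgebraic data, restricting $C^m$ decision rules to semialgebraic ones does not change the optimal value of such a functional. This remains true when the feasible sets have empty interior or change dimension.

Prescribed values can be treated as constraints of the same kind.

**Corollary 6.1.** *Let $E\subseteq\mathbb R^n$, a closed convex set $C\subseteq\mathbb R^d$, and $g:E\to C$ be definable in a polynomially bounded structure. If $g$ extends to a $C^m$ map $\mathbb R^n\to C$, then it extends to a definable $C^m$ map $\mathbb R^n\to C$.*

*Proof.* Apply Theorem 4.1 with $M(x)=\{g(x)\}$ on $E$ and $M(x)=C$ elsewhere. $\square$

For $C=[0,\infty)$ this is nonnegative extension. For $C=\mathbb R$ it answers the question of Bierstone and Milman recalled in the introduction.

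Convexity is used throughout Sections 2 and 3. Our results therefore do not cover the solution sets of the concave problems in [12], which need not be convex.
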